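# Secure Sequential Encoding of Markov Sources: A Sharp Mixing Threshold for the Concave-Hull Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite-alphabet IID source, Ghourchian, Stavrou, Oechtering and Skoglund expressed the least distortion of secure sequential encoding through the concave hull of an effective rate schedule. We determine how far their formula extends to stationary Markov sources on general alphabets. The distortion measure may be any uniform limit of finite ones, such as squared error on a compact interval. Suppose that the source has $L^2$ spectral radius at most $\rho\in(0,1)$, and put $\kappa=2\log(1/\rho)$. We prove a lower bound on the distortion in which causality constrains only the first $\kappa$ bits per symbol. The bound is best possible: for every finite IID source with a finite distortion matrix, and all rate and leakage constraints, it is approached by such Markov sources with the same distortion-rate function. Consequently, the concave-hull formula holds for all sources in the class and all schedules $G(\alpha)\le R\alpha$ if and only if $R\le\kappa$. The sources that beat the formula are built from Ramanujan graphs and necessarily have infinite alphabets.

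## I. Introduction

This paper studies lossy compression by an encoder that reads its source in sub-blocks and emits a message after each one, while the decoder waits for all messages. A cumulative rate distribution function (CRDF) $G$ prescribes the message sizes. A cumulative leakage function (CLF) $L$ limits what the messages sent so far may reveal. Ghourchian, Stavrou, Oechtering and Skoglund [1] introduced this model and solved it for independent and identically distributed (IID) sources on finite alphabets. The least distortion is

$$\int_0^1 D\!\left(\frac{d\hat G^{\rm eff}}{d\alpha}(\alpha)\right)d\alpha, \tag{1}$$

where $D$ is the distortion-rate function and $\hat G^{\rm eff}$ is the concave hull of an effective CRDF formed from $G$ and $L$.

The converse behind (1) uses the fact that a message cannot describe symbols that have not yet arrived. For a source with memory, this is no longer evident. A sensor whose link is good now and poor later could describe its present state very precisely, in the hope of shortening later descriptions. Since the sub-blocks are long, one might expect no gain when correlations decay exponentially. We show that this expectation is correct up to an explicit rate and false above it.

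Consider stationary Markov sources with spectral radius at most $\rho\in(0,1)$ and a distortion measure that is admissible in the sense of Definition 4. Let $\kappa=2\log(1/\rho)$. Our first result says that, of the rate used to describe any part of the source, the first $\kappa$ bits per symbol cannot be sent in advance. Our second result constructs sources for which essentially all the remaining bits can be. Together they give the exact extent to which memory of this kind can improve on (1).

***Literature Review:*** Formula (1) appeared without the leakage constraint in [2] and with it in [1]. Inner and outer bounds for transmission over a wiretap channel were given in [3]. These works treat IID sources, and we know of no published result on (1) for sources with memory. Sequential coding of correlated frames was studied in [4], [5]. There each frame is IID along its length, whereas our source is a single Markov chain. Our converse uses stationary joint laws of source and reconstruction, as in [6], and a directed-information rate of the kind that appears in coding with feedforward [7].

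The main step of the converse is an analogue of Avez's inequality $h\ge-2\log\rho$ between the entropy and the spectral radius of a symmetric random walk on a group [8]. We borrow from that subject the use of square roots of probabilities as test functions; see [9].

The construction uses the 2-lifts of Bilu and Linial [10] and the theorem of Marcus, Spielman and Srivastava [11]. An expander step chosen by about $2\log(1/\rho)$ key bits reduces correlation to $\rho$. This principle is known from entropic security [12] and maximal correlation secrecy [13]. Here the keys are themselves part of the useful description of the source.

Section II gives the definitions and Section III the results. Section IV contains the proofs, which rely on the lemmas of Section V. Section VI concludes.

*Notations:* Logarithms are to base 2. We write $X_s^t=(X_s,\dots,X_t)$, $X^t=X_1^t$, $X_{\le t}=X_{-\infty}^t$, and $X$ for the whole two-sided process. The entropy rate of a finite-valued stationary process is $h(\cdot)$, and $h_2$ is the binary entropy function. The distortion between two words is the average over their letters.

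## II. Problem Statement and New Definitions

The first two definitions recall the model of [1].

**Definition 1 (CRDF, CLF and effective CRDF).** A CRDF $G$ and a CLF $L$ are non-decreasing, right-continuous functions $[0,1]\to[0,\infty)$ that vanish at 0. Put

$$c=\sup_{\beta\in[0,1]}\big(G(\beta)-L(\beta)\big),\qquad G^{\rm eff}=\max\{0,G-c\}.$$

Let $\hat G^{\rm eff}$ be the least concave majorant of $G^{\rm eff}$. The effective rate remaining after time $\alpha$ is

$$T(\alpha)=G^{\rm eff}(1)-G^{\rm eff}(\alpha)=\min\{G(1)-c,\;G(1)-G(\alpha)\}.$$

**Definition 2 (Codes and achievability).** Let $N=nk$. In a $(G,k,n)$-code, the message $M_i$, $1\le i\le k$, is a function of $X^{in}$ with at most $\lfloor N(G(\frac ik)-G(\frac{i-1}k))\rfloor$ bits. The reconstruction $Y^N$ is a function of $M^k$. A level $\bar d$ is *achievable* if, for every $k$, there is a sequence of such codes with

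$$\limsup_{n\to\infty}\mathbb E\,d(X^N,Y^N)\le\bar d,\qquad I(X^{in};M^i)\le NL(i/k)\quad(1\le i\le k).$$

The infimum of the achievable levels is denoted by $d^*$.

**Definition 3 (Markov source and spectral radius).** A *Markov source* is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ on a standard Borel space $\mathcal X$. Let $\rho_g$ be the supremum of the correlations between square-integrable functions of $X_0$ and of $X_g$. We put $\rho(X)=\lim_g\rho_g^{1/g}$. This is the spectral radius of the transition operator on mean-zero $L^2$ functions.

If $\rho(X)<1$, the source is mixing and hence ergodic. An IID source has $\rho(X)=0$.

**Definition 4 (Admissible distortion).** A distortion measure $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$ is *simple* if it depends on $x$ and on $y$ only through finite-valued measurable functions of each. It is *admissible* if it is a uniform limit of simple measures. The distortion-rate function is

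$$D(R)=\inf_m\;\inf\{\mathbb E\,d(X^m,Y^m): I(X^m;Y^m)\le mR\}.$$

Bounded measures with finite $\mathcal Y$ are admissible. So are continuous measures on compact metric alphabets.

**Definition 5 ($\kappa$-feasible rate profile).** Let $0<\kappa\le\infty$. A measurable function $r:[0,1]\to[0,\infty)$ is *$\kappa$-feasible* if

$$\int_0^1 r\le T(0),\qquad \int_\alpha^1\min\{r,\kappa\}\le T(\alpha)\quad\text{for all }\alpha\in[0,1]. \tag{2}$$

We define

$$\Phi_\kappa=\inf\Big\{\int_0^1D(r(\alpha))\,d\alpha:\ r\text{ is $\kappa$-feasible}\Big\}.$$

Replacing $r$ by its non-increasing rearrangement preserves feasibility and the value of $\int D(r)$. We use this without further comment.

## III. Main Results

In (2), $r(\alpha)$ is the rate used to describe the symbols near time $\alpha$. All of it counts against the total budget, but only $\min\{r,\kappa\}$ must wait until those symbols arrive. The next two theorems show that this accounting is exact for the class of Markov sources.

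**Theorem 1 (Lower bound for Markov sources).** *Let $0\le\rho<1$ and $\kappa=2\log(1/\rho)$. For every Markov source with $\rho(X)\le\rho$, every admissible distortion measure, and all $G$ and $L$,*

$$\Phi_\kappa\le d^*\le\Phi_\infty .$$

*Moreover, $\Phi_\infty$ equals the concave-hull expression (1).*

*Proof:* See Section IV-A.

For $\rho=0$ the two bounds coincide, which recovers the formula of [1] for admissible distortion measures.

The proof distinguishes the total information rate of a reconstruction from its *fresh* rate, which is the information it carries about a symbol given the entire past of the source. For stationary ergodic reconstructions, Lemma 4 shows that a fresh rate below $\kappa$ is at least as large as the total rate. In that case nothing can have been sent in advance.

**Theorem 2 (The lower bound is best possible).** *Let $P$ be a distribution on a finite set $\mathcal V$, let $\mathcal Y$ be finite, and let $d:\mathcal V\times\mathcal Y\to[0,\infty)$. Let $0<\rho<1$ and $\kappa=2\log(1/\rho)$. For all $G$, $L$ and $\varepsilon>0$, there are a Markov source $X$ and a map $v:\mathcal X\to\mathcal V$ such that:*

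1. *$\rho(X)\le\rho$;*
2. *the process $V_t=v(X_t)$ is IID with law $P$, so that $X$, with distortion $d(v(x),y)$, has the distortion-rate function of $(P,d)$;*
3. *$d^*\le\Phi_\kappa+\varepsilon$.*

*Proof:* See Section IV-B.

The state of this source contains an infinite tape of bits. Source words are generated from fresh keys and from bits read off the tape, and each key then scrambles the unread tape. The scrambling makes the chain mix quickly. However, a decoder that received the tape early and receives the keys later can follow every step.

**Corollary 1 (Threshold for the concave-hull formula).** *Let $0<\rho<1$ and $\kappa=2\log(1/\rho)$.*

1. *If $G^{\rm eff}(\alpha)\le\kappa\alpha$ for all $\alpha$, then $d^*$ equals (1) for every source and distortion measure in Theorem 1.*
2. *If $T(\alpha)\ge\kappa(1-\alpha)$ for all $\alpha$, then $\Phi_\kappa=D(G^{\rm eff}(1))$, the distortion of a non-causal encoder with the same total effective rate.*
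3. *For every $R>\kappa$, there are a concave $G$ with $G(\alpha)\le R\alpha$, a Markov source with $\rho(X)\le\rho$, and a simple distortion measure for which, with $L=G$, $d^*$ is strictly smaller than (1).*

**Corollary 2 (Lossless reconstruction).** *Let $X$ and $\kappa$ be as in Theorem 1, and let $V_t=v(X_t)$ be finite-valued. Suppose that, for every $k$, $V^N$ can be recovered with vanishing error probability under the constraints $G$ and $L$. Then*

$$G(1)-G(\alpha)\ge\max\big\{(1-\alpha)\min\{h(V),\kappa\},\;h(V)-L(\alpha)\big\}\quad\text{for all }\alpha .$$

*Proof of both corollaries:* See Section IV-C.

**Example 1 (Hamming distortion).** Take fair bits with Hamming distortion and $\rho=2^{-1/4}$, so that $\kappa=\frac12$. Let

$$G(\alpha)=L(\alpha)=\tfrac\alpha2+\tfrac12\mathbf 1\{\alpha\ge\tfrac1{10}\}.$$

Formula (1) gives $0.9\,h_2^{-1}(\frac12)>0.099$, whereas $\Phi_\kappa=D(1)=0$. Thus Theorem 2 gives exponentially mixing sources with arbitrarily small $d^*$.

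If the leakage constraint is tightened to $L(\alpha)=\alpha/2$, then $G^{\rm eff}(\alpha)\le\kappa\alpha$. Formula (1) is then exact again for every source with $\rho(X)\le\rho$.

**Example 2 (Squared error).** Take $L=G$ in Example 1 and a source with $d^*\le\varepsilon$. Relabel its states by a Borel injection into $[0,1]$ that places $x$ within $\varepsilon$ of $v(x)\in\{0,1\}$. Use squared error on $[0,1]$.

Since $|(x-y)^2-(v(x)-y)^2|\le2\varepsilon$, this real-valued source has $d^*\le3\varepsilon$. On the other hand, $(v-y)^2\ge\frac14$ whenever $y$ rounds to the wrong bit. Hence (1) is at least $0.099/4-2\varepsilon$.

**Remark 1.** If $\mathcal X$ is finite, we may take $V=X$ in the proof of Theorem 1. The fresh and total rates then coincide, and the proof gives $d^*=\Phi_\infty$ whenever $\rho(X)<1$. A source in our class that beats (1) must therefore have an infinite alphabet.

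## IV. Proofs

Changing $d$ uniformly by at most $\varepsilon$ changes each of $D$, $d^*$, $\Phi_\kappa$ and (1) by at most $\varepsilon$. It therefore suffices to prove Theorem 1 for simple measures. Accordingly, in Sections IV-A, IV-B and V, the set $\mathcal Y$ is finite and the distortion is $d(V_t,Y_t)$, where $V_t=v(X_t)$ lies in a finite set $\mathcal V$. By data processing, $D$ is then also the distortion-rate function of $V$.

### A. Proof of Theorem 1

A *coupling* is a law $\mu$ of a pair of two-sided processes $(X,Y)$ under which $X$ is the given source. A *joining* is a shift-invariant coupling. We define the fresh rate, the total rate and the distortion of $\mu$ by

$$\mathsf F(\mu)=I(X_1;Y\mid X_{\le0}),\qquad \mathsf R(\mu)=I(V_1;Y\mid V_{\le0}),\qquad \Delta(\mu)=\mathbb E\,d(V_1,Y_1).$$

**Converse:** Let $\bar d$ be achievable. We find a $\kappa$-feasible $r$ with $\int D(r)\le\bar d$ in three steps.

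1. For each $k$, we turn the codes into $k$ joinings.
2. We apply Lemma 4 to their ergodic components.
3. We let $k\to\infty$.

*Proof of Step 1.* Fix $k$ and a sequence of codes as in Definition 2. Extend $Y^N$ to a two-sided sequence by a fixed letter. Since $M^j$ is a function of $X^{jn}$,

$$\sum_{t=jn+1}^N I(X_t;Y\mid X_{\le t-1})=I(X_{jn+1}^N;Y\mid X_{\le jn})\le H(M_{j+1}^k)\le N\big(G(1)-G(\tfrac jk)\big). \tag{3}$$

Also $H(M^j)=I(X^{jn};M^j)\le NL(j/k)$. With $c_k=\max_{0\le j\le k}\big(G(\frac jk)-L(\frac jk)\big)$, this gives

$$\sum_{t=1}^N I(V_t;Y\mid V_{\le t-1})\le H(M^k)\le\min_j\big(H(M^j)+H(M_{j+1}^k)\big)\le N\big(G(1)-c_k\big). \tag{4}$$

For each $t$ in sub-block $i$, shift $(X,Y)$ so that time $t$ becomes time 1. Let $\mu_i^{(n)}$ be the average of these $n$ laws. By Lemma 3, along a subsequence, $\mu_i^{(n)}$ converges to a coupling $\mu_i$ for every $i$. The limit is a joining, because $\mu_i^{(n)}$ and its shift differ by at most $1/n$ on every event.

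By the same lemma, $\mathsf F$ and $\mathsf R$ are convex and lower semicontinuous. Hence (3) and (4) yield

$$\frac1k\sum_{i>j}\mathsf F(\mu_i)\le G(1)-G(\tfrac jk),\qquad \frac1k\sum_i\mathsf R(\mu_i)\le G(1)-c_k,\qquad \frac1k\sum_i\Delta(\mu_i)\le\bar d. \tag{5}$$

*Proof of Step 2.* Let $\xi_i\in[0,\log|\mathcal V|]$ be the total rate of a random ergodic component of $\mu_i$. Lemmas 3 and 4 give

$$\mathsf R(\mu_i)=\mathbb E\,\xi_i,\qquad \Delta(\mu_i)\ge\mathbb E\,D(\xi_i),\qquad \mathsf F(\mu_i)\ge\mathbb E\min\{\xi_i,\kappa\}.$$

Take a function on $[0,1]$ whose value at a uniform point of $(\frac{i-1}k,\frac ik]$ has the law of $\xi_i$. Let $r_k$ be its non-increasing rearrangement. By (5), for $0\le j\le k$,

$$\int_{j/k}^1\min\{r_k,\kappa\}\le G(1)-G(\tfrac jk),\qquad \int_0^1r_k\le G(1)-c_k,\qquad \int_0^1D(r_k)\le\bar d. \tag{6}$$

*Proof of Step 3.* The functions $r_k$ are monotone and uniformly bounded. By Helly's theorem, a subsequence converges almost everywhere to some $r$. Right-continuity of $G-L$ gives $c_k\to c$.

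For a given $\alpha$, take $j=\lceil\alpha k\rceil$ in (6) and use $G(j/k)\ge G(\alpha)$. Bounded convergence and the continuity of $D$ (Lemma 1) give

$$\int_\alpha^1\min\{r,\kappa\}\le G(1)-G(\alpha),\qquad\int_0^1r\le G(1)-c,\qquad\int_0^1D(r)\le\bar d .$$

The first two inequalities imply (2). This proves the converse.

**Achievability:** We use the scheme of [1]. Fix a profile $r$ and $0<\delta<1$. To *block-code an interval* $I\subset(0,1]$ means to compress the symbols $V_t$ with $t/N\in I$ into $\lfloor(1-\delta)N\int_Ir\rfloor$ bits.

The source coding theorem for stationary ergodic sources [14] states that block codes of rate $R$ attain distortion $D(R)$ in the limit. As $D$ is continuous and convex, the limiting contribution of $I$ to the distortion is at most

$$|I|\,D\Big(\frac{1-\delta}{|I|}\int_Ir\Big)\le\int_I\big(D(r)+\delta d_{\max}\big). \tag{7}$$

Let $r$ be $\infty$-feasible, and block-code each interval $(\frac{i-1}k,\frac ik]$. The strings for the sub-blocks after the $j$-th have at most $(1-\delta)NT(j/k)$ bits in total. For large $n$, Lemma 2 delivers all the strings. Letting $\delta\to0$ gives $d^*\le\Phi_\infty$. Finally, Lemma 1 identifies $\Phi_\infty$ with (1). ∎

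### B. Proof of Theorem 2

The proof has four steps.

1. We put a nearly optimal profile into a simple form with some slack.
2. We construct the source.
3. We bound its spectral radius.
4. We give the code.

*Proof of Step 1.* Take a non-increasing $\kappa$-feasible $r$ with $\int D(r)\le\Phi_\kappa+\varepsilon/2$. Let $\alpha_0$ be the measure of $\{r>\kappa\}$. If $\alpha_0=0$, then $r$ is $\infty$-feasible, and the IID source itself suffices by Theorem 1.

Otherwise, replace $r$ on $[0,\alpha_0]$ by its mean $R>\kappa$ over that interval. This preserves (2) and, by convexity, does not increase $\int D(r)$. Choose $0<\delta<\alpha_0$ with $\delta(1+3d_{\max})\le\varepsilon/2$. Define $\tilde r(\alpha)=r(\alpha+\delta)$ for $\alpha\le1-\delta$, and $\tilde r(\alpha)=0$ afterwards.

With $\alpha_1=\alpha_0-\delta$, we have $\tilde r=R$ on $[0,\alpha_1]$ and $\tilde r\le\kappa$ afterwards. Moreover, $\int D(\tilde r)\le\int D(r)+\delta d_{\max}$, and

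$$\begin{aligned}
\int_0^1\tilde r&\le T(0)-\kappa\delta,\\
\int_\alpha^1\min\{\tilde r,\kappa\}&\le T(\alpha)-\kappa\delta&&(\alpha\le\alpha_1),\\
\int_\alpha^1\tilde r&\le T(\alpha)&&(\alpha\ge\alpha_1).
\end{aligned} \tag{8}$$

Fix $0<\gamma<\min\{\delta,\kappa\delta\}$.

*Proof of Step 2.* The source is built from a quantizer, a clock and a tape.

*The quantizer.* For a large integer $\ell$, put

$$a=\lceil\kappa\ell\rceil+2,\qquad b=\lfloor R\ell\rfloor-a .$$

We require $b\ge1$ and $3/\ell<\gamma/2$. For large $\ell$, there are a map $y:\{0,1\}^{a+b}\to\mathcal Y^\ell$ and a joint law of a uniform $U\in\{0,1\}^{a+b}$ and $V^\ell\sim P^\ell$ such that

$$\mathbb E\,d(V^\ell,y(U))\le D(R)+\gamma. \tag{9}$$

To see this, fix $R'<R$ with $D(R')<D(R)+\gamma/2$. Take a code with at most $2^{R'\ell}$ words and distortion at most $D(R)+\gamma/2$. Round its index probabilities to multiples of $2^{-a-b}$. The index can then be coupled to a function of $U$ so that they differ with probability at most $2^{R'\ell-a-b}$, which tends to zero. This proves (9). Let $Q(\cdot\mid u)$ be the conditional law of $V^\ell$ given $U=u$.

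*The clock.* Periodic block boundaries would destroy mixing, so we use random ones. Let $(\omega_t)$ be IID Bernoulli$(\eta)$, and let $w$ be a multiple of $\ell$. Call $\{t,\dots,t+\ell-1\}$ a *long frame* if there is an $s$ with

$$t-s\in\{0,\ell,\dots,w-\ell\},\qquad\omega_s=1,\qquad\omega_{s+1}=\dots=\omega_{t+\ell-1}=0 .$$

Two overlapping long frames have the same $s$ and therefore coincide. Each time outside the long frames forms a *short frame* of length one. The frame containing $t$ is determined by $\Omega_t=\omega_{t-w}^{t+\ell}$.

Time $t$ lies in a long frame whenever $\omega$ has a one in $(t-w,t]$ and none in $(t,t+\ell)$. So $t$ is a short frame with probability at most

$$\sigma=(1-\eta)^w+\ell\eta .$$

Choose $\eta$ small and then $w$ large, so that $\sigma\le\gamma$ and $h_2(\eta)+a\sigma<\gamma/2$.

*The tape.* The tape takes values in $\{0,1\}^{\mathbb N}$. Let $\pi_A$, $A\in\{0,1\}^a$, be the maps of Lemma 5. At the start of each frame, we perform the following update.

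- Draw a fresh uniform *key* $A\in\{0,1\}^a$.
- If the frame is long, remove the first $b$ bits $B$ from the tape and draw the frame's word from $Q(\cdot\mid(A,B))$. If it is short, draw its one-letter word from $P$.
- Apply $\pi_A$ to the remaining tape.

Each update preserves the uniform law of the tape. Given $\omega$, Kolmogorov's extension theorem therefore gives a two-sided version in which the tape is always uniform.

Let $S_t$ be the tape after the update for the frame containing $t$. Let $C_t$ consist of that frame's key and word. Define

$$X_t=(\Omega_t,C_t,S_t),$$

and let $V_t=v(X_t)$ be the letter of the word at time $t$.

The construction commutes with shifts, so $X$ is stationary. The conditional law of $X_{\le t}$ given $\omega$ depends only on $\omega_{\le t+\ell}$, so $\omega_{t+\ell+1}$ is independent of $X_{\le t}$. The state $X_{t+1}$ is obtained from $X_t$, this new bit and fresh randomness. Hence $X$ is Markov.

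Given $\omega$, the tape left after an update is uniform and independent of that update's $A$, $B$ and word, because each $\pi_A$ preserves the uniform law. By induction, the pairs $(A,B)$ of the long frames are uniform, and the words of successive frames are independent with laws $P^\ell$ or $P$. Hence $V$ is IID with law $P$.

*Proof of Step 3.* Let $g>w+\ell$, and let $\phi(X_0)$ and $\psi(X_g)$ be square-integrable. Their conditional means given $\omega$ depend only on $\Omega_0$ and $\Omega_g$, respectively, and these are independent. Therefore

$$\operatorname{Cov}(\phi,\psi)=\mathbb E\operatorname{Cov}(\phi,\psi\mid\omega).$$

Given $\omega$, at least $g/\ell-2$ frames lie strictly between the frames of 0 and $g$. The state $X_g$ depends on $X_0$ only through the tape passed along these frames. Each tape update consists of a measure-preserving shift (by $b$ or zero bits) and a random $\pi_A$. By Lemma 5, it has norm at most $\lambda=2^{1-a/2}$ on mean-zero functions. Thus

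$$|\operatorname{Cov}(\phi,\psi\mid\omega)|\le\lambda^{g/\ell-2}\sqrt{\operatorname{Var}(\phi\mid\omega)\operatorname{Var}(\psi\mid\omega)} .$$

The Cauchy–Schwarz inequality gives $\rho_g\le\lambda^{g/\ell-2}$. Hence

$$\rho(X)\le2^{-(a-2)/(2\ell)}\le2^{-\kappa/2}=\rho .$$

*Proof of Step 4.* Let $\Gamma_t$ record the type and key of the frame starting at $t$, and be blank if no frame starts there. It is a finite-valued function of $X_t$, so $\Gamma$ is ergodic. A frame starts at a given time with probability at most $1/\ell+\sigma$. Therefore

$$h(\Gamma)\le h_2(\eta)+a(1/\ell+\sigma)<\kappa+\gamma .$$

Fix $k$, and cut $(0,1]$ into intervals $I$ at the points $i/k$ and $\alpha_1$. The encoder forms the following strings.

- The first $\lfloor(R-\kappa)\alpha_1N\rfloor$ bits of $S_1$. This string is assigned to the first sub-block.
- For each $I\subset(0,\alpha_1]$, a description of $(\Gamma_t)_{t/N\in I}$ in $\lfloor(\kappa+\gamma)|I|N\rfloor$ bits. By the Shannon–McMillan theorem, its error probability can be made to vanish.
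- For each $I\subset(\alpha_1,1]$, the block code of Section IV-A for $\tilde r$ and $\delta$.

The string for $I$ is assigned to the sub-block containing $I$.

Consider the total length of the strings assigned to the sub-blocks after the $j$-th. By (8), it is at most $N(T(j/k)-\kappa\delta+\gamma)$ if $0\le j/k<\alpha_1$. It is at most $(1-\delta)NT(j/k)$ if $j/k\ge\alpha_1$. Since $\gamma<\kappa\delta$, Lemma 2 delivers all the strings for large $n$.

Suppose that the decoder has recovered $\Gamma$ on $[1,\alpha_1N]$. By Lemma 5, a known prefix of the tape and the next key determine a prefix of the updated tape. That prefix is shorter by $b$ bits after a long frame, and of the same length after a short one.

At most $\alpha_1N/\ell$ long frames lie in $[2,\alpha_1N]$, and $b\le(R-\kappa)\ell$. The transmitted prefix of $S_1$ is therefore long enough to recover $(A,B)$ for all of them. The decoder outputs $y(A,B)$ on these frames and a fixed letter at the other times up to $\alpha_1N$.

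Short frames occupy an expected fraction at most $\gamma$ of the times. The two boundary frames and the error event contribute $o(1)$. By (7) and (9), the limiting distortion is at most

$$\int_0^1D(\tilde r)+\gamma+\gamma d_{\max}+\delta d_{\max}\le\Phi_\kappa+\frac\varepsilon2+\delta(1+3d_{\max})\le\Phi_\kappa+\varepsilon .$$

The source does not depend on $k$ or $n$, so this level is achievable. ∎

### C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For part 1, let $r$ be non-increasing and $\kappa$-feasible, and let $\alpha_0$ be the measure of $\{r>\kappa\}$. For $\alpha\ge\alpha_0$, (2) gives $\int_\alpha^1r\le T(\alpha)$. For $\alpha<\alpha_0$,

$$\int_\alpha^1r\le T(0)-\kappa\alpha\le G^{\rm eff}(1)-G^{\rm eff}(\alpha)=T(\alpha).$$

Thus $r$ is $\infty$-feasible. Hence $\Phi_\kappa=\Phi_\infty$, and Theorem 1 applies.

For part 2, the constant profile $T(0)=G^{\rm eff}(1)$ is $\kappa$-feasible. It is optimal by Jensen's inequality.

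For part 3, let $G$ have slope $R$ on $[0,\frac12]$ and slope $\kappa$ afterwards. Take $P$ uniform on more than $2^R$ letters, with Hamming distortion, so that $D$ is strictly convex on $[0,R]$. By part 2,

$$\Phi_\kappa=D\Big(\frac{R+\kappa}2\Big)<\frac{D(R)+D(\kappa)}2=\Phi_\infty .$$

Apply Theorem 2 with $\varepsilon$ smaller than this gap. ∎

*Proof of Corollary 2.* The level 0 is achievable for Hamming distortion on $V$. The converse in Section IV-A gives a $\kappa$-feasible $r$ with $D(r)=0$ almost everywhere. By Fano's inequality, $r\ge h(V)$ almost everywhere. Then (2) gives $G(1)-c\ge h(V)$ and $G(1)-G(\alpha)\ge(1-\alpha)\min\{h(V),\kappa\}$. Since $c\ge G(\alpha)-L(\alpha)$, the claim follows. ∎

## V. Useful Lemmas

In Lemmas 1, 3 and 4, $X$ is a Markov source with $\rho(X)\le\rho<1$, and $\kappa=2\log(1/\rho)$.

**Lemma 1.** *The function $D$ is convex, non-increasing and continuous on $[0,\infty)$, and $\Phi_\infty$ equals (1).*

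*Proof:* Convexity and monotonicity are standard [14], and they give continuity away from 0. For continuity at 0, put $\delta_g=I(V_g;X_{\le0})$. Bounding mutual information by $\chi^2$-divergence gives $\delta_g\le\log(1+|\mathcal V|\rho_g^2)$, which tends to zero.

Suppose that $I(V^m;Y^m)\le mR$. For each residue class $\mathcal C$ modulo $g$ in $\{1,\dots,m\}$,

$$mR\ge H\big((V_t)_{t\in\mathcal C}\big)-\sum_{t\in\mathcal C}H(V_t\mid Y_t)\ge\sum_{t\in\mathcal C}\big(I(V_t;Y_t)-\delta_g\big).$$

Summing over the classes gives $D(R)\ge D_1(gR+\delta_g)$, where $D_1$ is the single-letter distortion-rate function. On finite alphabets $D_1$ is continuous, and $D_1(0)=D(0)$. Let $R\to0$ and then $g\to\infty$.

Next, write $\hat G=\hat G^{\rm eff}$. It is concave and non-decreasing, with $\hat G(1)=G^{\rm eff}(1)$. Right-continuity of $G^{\rm eff}$ at 0 gives $\hat G(0+)=0$. Hence $\hat G$ is absolutely continuous and $\hat G'$ is $\infty$-feasible.

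If $r$ is non-increasing and $\infty$-feasible, then $\alpha\mapsto G^{\rm eff}(1)-\int_\alpha^1r$ is a concave majorant of $G^{\rm eff}$. Thus $\int_\alpha^1r\le\int_\alpha^1\hat G'$ for all $\alpha$. For every $s\ge0$, it follows that

$$\int_0^1(s-r)_+\ge\max_\alpha\int_\alpha^1(s-\hat G')=\int_0^1(s-\hat G')_+ .$$

The function $D$ is a constant plus a non-negative mixture of the functions $(s-\cdot)_+$. Therefore $\int D(r)\ge\int D(\hat G')$. ∎

The next lemma is the rate-postponement argument of [1], with rounding made explicit.

**Lemma 2.** *Let $W_i$, $1\le i\le k$, be a binary string of fixed length $n_i$ that is a function of $X^{in}$. Suppose that*

$$\sum_{i>j}n_i\le\max\{0,\,NT(j/k)-k\},\qquad 0\le j<k .$$

*Then some $(G,k,n)$-code that meets the leakage constraint delivers all the strings.*

*Proof:* Give $M_i$ exactly $u_i=\lfloor N(G^{\rm eff}(\frac ik)-G^{\rm eff}(\frac{i-1}k))\rfloor$ bits. The increments of $G^{\rm eff}$ do not exceed those of $G$, and $G^{\rm eff}\le L$. Hence the rate and leakage constraints hold.

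We also have $\sum_{i>j}u_i\ge\sum_{i>j}n_i$ for every $j$. Write $W_1\cdots W_k$ in the last positions of $M_1\cdots M_k$, with zeros in front. No bit of $W_{j+1},\dots,W_k$ falls in $M^j$, so the encoder is sequential. ∎

For couplings, we write $\mu_n\to\mu$ if $\mathbb E_{\mu_n}[\phi(X)\mathbf 1_{\mathcal B}(Y)]\to\mathbb E_\mu[\phi(X)\mathbf 1_{\mathcal B}(Y)]$ for all bounded measurable $\phi$ and all cylinder sets $\mathcal B$.

**Lemma 3.**

1. *Every sequence of couplings has a convergent subsequence.*
2. *The functionals $\mathsf F$ and $\mathsf R$ are convex and lower semicontinuous.*
3. *Every joining satisfies $\mathsf R(\mu)=\lim_m\frac1mI(V^m;Y^m)$ and $\Delta(\mu)\ge D(\mathsf R(\mu))$.*
4. *Almost every ergodic component of a joining $\mu$ is a joining. Each of $\mathsf F(\mu)$, $\mathsf R(\mu)$ and $\Delta(\mu)$ is the average of its values on the components.*

*Proof:* 1) There are countably many cylinders $\mathcal B$. Along a subsequence, all the conditional probabilities $\mu_n(Y\in\mathcal B\mid X)$ converge weakly in $L^2$. Almost surely, the limits are non-negative and finitely additive with total mass one. They extend to a conditional law of $Y$ given $X$.

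2) Let $U$ denote $X$ or $V$. The quantity $I(U_1;Y\mid U_{\le0})$ is the relative entropy between two laws of $(U_{\le1},Y)$. The first is the true law. The second redraws $U_1$ from its conditional law given $U_{\le0}$, which does not depend on $\mu$.

Both laws are linear in $\mu$. When $\mu_n\to\mu$, both converge on every product of a measurable set and a cylinder. By Dobrushin's theorem [14], relative entropy is the supremum of its values on finite partitions from the algebra generated by these products. Each such value is convex and lower semicontinuous, and so is the supremum.

3) For jointly stationary finite-valued processes, Pinsker's formula [15] states that $h(V,Y)=h(Y)+H(V_1\mid V_{\le0},Y)$. Hence

$$\mathsf R(\mu)=h(V)+h(Y)-h(V,Y)=\lim_m\tfrac1mI(V^m;Y^m). \tag{10}$$

The distortion bound follows from the definition and continuity of $D$.

4) Since $X$ is ergodic, almost every component has the same $X$-marginal as $\mu$. Thus the random component $\Theta$ is independent of $X$. By the ergodic theorem in reverse time, $\Theta$ is almost surely a function of $(X_{\le0},Y_{\le0})$. Therefore

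$$\mathsf F(\mu)=I(X_1;Y,\Theta\mid X_{\le0})=I(X_1;Y\mid X_{\le0},\Theta),$$

which is the claim for $\mathsf F$. The claim for $\mathsf R$ follows from (10), because the entropy rate of a finite-valued process is the average over its ergodic components [14]. The claim for $\Delta$ holds by linearity. ∎

**Lemma 4 (Gap for the fresh rate).** *Every ergodic joining satisfies*

$$\mathsf F(\mu)\ge\min\{\mathsf R(\mu),\kappa\}.$$

*Proof:* Assume that $f=\mathsf F(\mu)<\kappa$. We must show that $\mathsf R(\mu)\le f$. Choose $\epsilon>0$ and a finite $\kappa'$ with $f+3\epsilon<\kappa'<\kappa$. Then $\rho_g\le2^{-\kappa'g/2}$ for large $g$.

Fix a positive integer $J$, and put $m=Jg$ and $Z=Y_{g+1}^{g+m}$. Let $p$ be the law of $Z$. Let $p_0$, $p_g$ and $p_{0g}$ be its conditional laws given $X_0$, $X_g$ and $(X_0,X_g)$, respectively. We show below that, as $g\to\infty$, each of the following holds with probability tending to one:

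$$p_{0g}(Z)\le2^{(f+2\epsilon)g}\,p_0(Z), \tag{11}$$

$$p_{0g}(Z)\le2^{\epsilon g}\,p_g(Z), \tag{12}$$

$$p_g(Z)\le2^{\kappa'g}\,p(Z). \tag{13}$$

Let $\mathcal E$ be the event that (13) fails. By stationarity, and by Jensen's inequality conditional on $\mathcal E$,

$$I(X_0;Y^m)=I(X_g;Z)\le\kappa'g+\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac1{p(Z)}\Big]\le\kappa'g+\Pr(\mathcal E)\,m\log|\mathcal Y|+1 .$$

The Markov property and the chain rule give

$$I(X^m;Y^m\mid X_0)\le I(X^m;Y,X_{\le-1}\mid X_0)=I(X^m;Y\mid X_{\le0})=mf .$$

The sum of the two left-hand sides is $I(X_0^m;Y^m)\ge I(V^m;Y^m)$. Dividing by $m$ and using Lemma 3, we obtain $\mathsf R(\mu)\le\kappa'/J+f$. Letting $J\to\infty$ proves the lemma. It remains to establish (11)–(13).

*Proof of (11).* Since $f<\infty$, the conditional law of $X_t$ given $(X_{\le t-1},Y)$ has a density with respect to its conditional law given $X_{t-1}$. Let $\iota_t$ be the logarithm of this density at $X_t$. The sequence $(\iota_t)$ is stationary, ergodic and integrable, with mean $f$. Thus

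$$\Lambda=2^{\iota_1+\dots+\iota_g}\le2^{(f+\epsilon)g}$$

with probability tending to one.

Let $\nu$ be the law of $(X_{\le g},Y)$ in which $(X_{\le0},Y)$ is distributed as under $\mu$, and $X^g$ is then generated from $X_0$ by the transition kernel. On these variables, $\Lambda=d\mu/d\nu$. Under $\nu$, the pair $(X_0,X_g)$ has its true law, and $Z$ has conditional law $p_0$ given this pair. Hence

$$\mathbb E_\mu\Big[\frac{p_{0g}(Z)}{p_0(Z)\,\Lambda}\Big]\le\mathbb E_\nu\Big[\frac{p_{0g}(Z)}{p_0(Z)}\Big]\le1 .$$

By Markov's inequality, $p_{0g}(Z)/p_0(Z)\le2^{\epsilon g}\Lambda$ with probability at least $1-2^{-\epsilon g}$. This gives (11).

*Proof of (12).* The mean of $\log(p_{0g}(Z)/p_g(Z))$ is $I(X_0;Z\mid X_g)$. By the Markov property and stationarity,

$$I(X_0;Z\mid X_g)\le I(X_0;Z\mid X_g^{g+m})\le H(Y^m\mid X_0^m)-H(Y^m\mid X). \tag{14}$$

Put $h_*=\inf_s\frac1sH(Y^s\mid X)$, so that $H(Y^m\mid X)\ge mh_*$. For fixed $s$ and $u$, cut $Y^m$ into pieces of length $s$ and bound the entropy of the pieces near the two ends trivially. This gives

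$$\limsup_m\tfrac1mH(Y^m\mid X_0^m)\le\tfrac1sH(Y^s\mid X_{-u}^{s+u}).$$

Letting $u\to\infty$ and taking the infimum over $s$ bounds this upper limit by $h_*$. Therefore (14) is $o(m)$, which is $o(g)$.

The negative part of $\log(p_{0g}(Z)/p_g(Z))$ has mean at most $\log e$, because $\mathbb E[p_g(Z)/p_{0g}(Z)]\le1$. Its positive part thus has mean $o(g)$, and Markov's inequality gives (12).

*Proof of (13).* For each $z$ with $p(z)>0$, define a function of $X_0$ and a function of $X_g$ by

$$\phi_z=\sqrt{p_0(z)},\qquad\psi_z=\sqrt{p_g(z)}\;\mathbf 1\{p_g(z)>2^{\kappa'g}p(z)\}.$$

Both have second moment at most $p(z)$. Since $\psi_z\le p_g(z)/\sqrt{2^{\kappa'g}p(z)}$, we also have $\mathbb E\psi_z\le2^{-\kappa'g/2}\sqrt{p(z)}$. By the definition of $\rho_g$, for large $g$,

$$\sum_z\mathbb E[\phi_z\psi_z]\le\sum_z\big(\mathbb E\phi_z\,\mathbb E\psi_z+\rho_g\,p(z)\big)\le2\cdot2^{-\kappa'g/2}.$$

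On the other hand, (11) and (12) give

$$\sum_z\mathbb E[\phi_z\psi_z]\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\sqrt{p_0(Z)p_g(Z)}}{p_{0g}(Z)}\Big]\ge\big(\Pr(\mathcal E)-o(1)\big)\,2^{-(f+3\epsilon)g/2}.$$

Since $f+3\epsilon<\kappa'$, it follows that $\Pr(\mathcal E)\to0$. ∎

**Lemma 5.** *For every integer $a\ge2$, there are maps $\pi_A:\{0,1\}^{\mathbb N}\to\{0,1\}^{\mathbb N}$, $A\in\{0,1\}^a$, with the following properties.*

1. *For every $u$, the first $u$ bits of $\pi_A(s)$ are a bijective function of the first $u$ bits of $s$. In particular, $\pi_A$ preserves the uniform law.*
2. *The operator $F\mapsto2^{-a}\sum_AF\circ\pi_A$ has norm at most $2^{1-a/2}$ on mean-zero functions in $L^2$ of the uniform law.*

*Proof:* Let $K=2^a$. By [11, Theorem 5.3], every $K$-regular graph has a signing of its edges whose signed adjacency matrix has all eigenvalues at most $2\sqrt{K-1}$. For a bipartite graph the spectrum is symmetric, so the signed biadjacency matrix has norm at most $2\sqrt{K-1}$.

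We define bijections $\pi_A^{(u)}$ of $\{0,1\}^u$, for $u\ge a$, such that the edges $(s,\pi_A^{(u)}(s))$ form a simple $K$-regular bipartite graph. Start with $\pi_A^{(a)}(s)=s\oplus A$. Its graph is complete bipartite, and its averaging operator vanishes on mean-zero functions.

Given level $u$, take a signing $(-1)^{e_A(s)}$ of its edges as above. For $z\in\{0,1\}$, put

$$\pi_A^{(u+1)}(s,z)=\big(\pi_A^{(u)}(s),\;z\oplus e_A(s)\big).$$

The new graph is a 2-lift of the old one, so it is again simple, $K$-regular and bipartite.

The new averaging operator preserves two orthogonal complementary subspaces. On functions that ignore $z$, it equals the old operator. On functions of the form $(-1)^zF(s)$, it acts as the signed biadjacency matrix divided by $K$. By induction, its norm on mean-zero functions is at most $2/\sqrt K$ at every level.

The levels are consistent, so they define maps $\pi_A$ with property 1. Property 2 follows because functions of finitely many bits are dense in $L^2$. ∎

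## VI. Conclusions

For Markov sources with spectral radius at most $\rho\in(0,1)$ and admissible distortion measures, the distortion of secure sequential encoding is at least $\Phi_\kappa$, where $\kappa=2\log(1/\rho)$. For the distortion-rate function of any finite IID source with a finite distortion matrix, no larger bound holds over this class. The concave-hull formula of [1] therefore remains exact when $G^{\rm eff}(\alpha)\le\kappa\alpha$, and the constant $\kappa$ cannot be increased.

The sources that approach the bound depend on the constraints and on the required accuracy. Above the threshold, our results do not determine $d^*$ for an individual source. We also leave open the corresponding thresholds for reversible chains and for stationary sources that are not Markov.

## References

[1] H. Ghourchian, P. A. Stavrou, T. J. Oechtering, and M. Skoglund, "Secure block source coding with sequential encoding," arXiv:2108.13295, 2021.

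[2] H. Ghourchian, P. A. Stavrou, T. J. Oechtering, and M. Skoglund, "Block source coding with sequential encoding," in *IEEE Information Theory Workshop*, 2019.

[3] H. Ghourchian, T. J. Oechtering, and M. Skoglund, "Secure block joint source-channel coding with sequential encoding," arXiv:2305.06038, 2023.

[4] H. Viswanathan and T. Berger, "Sequential coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 46, no. 1, 2000.

[5] N. Ma and P. Ishwar, "On delayed sequential coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[6] R. M. Gray, D. L. Neuhoff, and J. K. Omura, "Process definitions of distortion-rate functions and source coding theorems," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[7] R. Venkataramanan and S. S. Pradhan, "Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

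[8] A. Avez, "Croissance des groupes de type fini et fonctions harmoniques," in *Théorie Ergodique*, Lecture Notes in Mathematics, vol. 532. Springer, 1976.

[9] S. Gouëzel, F. Mathéus, and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks," arXiv:1209.3378.

[10] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, no. 5, 2006.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015; arXiv:1304.4132.

[12] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Theory of Cryptography Conference*, 2005.

[13] C. T. Li and A. El Gamal, "Maximal correlation secrecy," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[14] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

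[15] E. Glasner, *Ergodic Theory via Joinings*. American Mathematical Society, 2003.
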